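# GENERALIZED JACOBIANS OF CONVEX VECTOR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $R^m$ be ordered by a closed pointed convex cone with nonempty interior. We determine all sets of matrices that occur as the Clarke generalized Jacobian of a convex vector function at an interior point of its domain, and all ways in which they can depend on the direction of approach. The subdifferential is shown to be the closure of the classical derivative under locally uniform convergence of convex functions. More generally, on an open convex set, every upper semicontinuous monotone map with nonempty compact convex values is a graphical limit of smooth monotone maps outside a countable set. The proofs rest on a gluing theorem for strongly monotone maps that uses no lattice operation.

*Mathematics Subject Classification.* 49J52, 26B25, 47H05, 90C29.

*Key words and phrases.* Convex vector function, generalized Jacobian, subdifferential, monotone map, graphical convergence.

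## 1. INTRODUCTION

A convex vector function $f$ has two natural set-valued derivatives: the subdifferential $\partial f$, defined by the order, and Clarke's generalized Jacobian $Jf$, defined by limits of classical derivatives. For scalar functions they agree. Luc, Tan and Tinh [1] proved that $Jf(x)\subseteq\partial f(x)$ at interior points, showed that the inclusion can be strict, and found that the sum rule for $\partial f$ can fail. Dolgopolik [4] studied the same inclusion for matrix-valued functions. These results raise three questions. Which sets are generalized Jacobians of convex vector functions? What is the analytic meaning of the subgradients that $Jf$ misses? Can one recover the sum rule by discarding some of them?

We answer these questions for every closed pointed convex cone with nonempty interior. A nonempty compact convex set $\mathcal A$ of matrices is the generalized Jacobian of a convex vector function at an interior point if and only if every set $\mathcal Av$ has a greatest element, and every extreme point of $\mathcal A$ attains this greatest element for some $v\ne0$. Every subgradient is a limit of derivatives of smooth convex functions converging locally uniformly to $f$. Consequently no smaller nonempty-valued subdifferential is closed under such limits. For non-simplicial cones, the failure of the sum rule therefore cannot be repaired without losing this closedness.

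For Lipschitz maps, Bartl and Fabian [5] proved that every nonempty compact convex set is a generalized Jacobian. Together with Kolář [6], they realized every nonempty compact connected set as a set of limits of Jacobians. Convexity rules out most of these sets. Our approximation theorem is a vector counterpart of Yosida approximation and Attouch's theorem [7, Chapter 12]. The idea of describing a derivative through smooth approximations goes back to Warga [8].

The difficulty is that the scalar constructions use maxima or resolvents, and a general cone provides neither. We replace them by a gluing on a logarithmic scale. Such cut-offs are classical. Bär and Hanke [9] use them for open differential relations, keeping the lower-order jet fixed, whereas here the first derivative has to change by a large amount. Absorbing cut-off errors by strong convexity is also a known device [10].

Section 2 fixes the notation and Section 3 proves the gluing theorem. Generalized Jacobians are characterized in Section 4. Section 5 treats monotone maps and the consequences for the subdifferential.

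## 2. PRELIMINARIES

Throughout, $C\subseteq R^m$ is a closed pointed convex cone with nonempty interior, and $y\succeq z$ means $y-z\in C$. Fix a unit vector $e\in\operatorname{int}C$, and let $\Xi$ be the set of linear functionals $\xi$ that are nonnegative on $C$ and satisfy $\xi(e)=1$. This set is compact and spans the dual space, and $y\in C$ if and only if $\xi y\ge0$ for all $\xi\in\Xi$. The greatest element of a set $Y\subseteq R^m$, when it exists, is denoted by $\max Y$.

We write $L=L(R^n,R^m)$, and $y\otimes x\in L$ is the map $u\mapsto\langle x,u\rangle y$. The unit sphere of $R^n$ is $S$, and $U\subseteq R^n$ is a nonempty open convex set.

A function $f:U\to R^m$ is *convex* if $\xi f$ is convex for all $\xi\in\Xi$. A convex positively homogeneous function on $R^n$ is *sublinear*. We put
$$\partial f(x)=\{A\in L:\ f(y)-f(x)\succeq A(y-x)\ \text{ for all } y\in U\}.$$
The *generalized Jacobian* $Jf(x)$ is the convex hull of all limits of $Df(x_i)$, where $x_i\to x$ and $f$ is differentiable at $x_i$ [2]. For sublinear $q$, one has $A\in\partial q(x)$ if and only if $Ax=q(x)$ and $Av\preceq q(v)$ for all $v$.

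A single-valued or set-valued map $G$ from $U$ to $L$ is *monotone* if $(A-B)(x-y)\succeq0$ whenever $A\in G(x)$ and $B\in G(y)$. It is *strongly monotone* if $x\mapsto G(x)-\mu\,e\otimes x$ is monotone for some $\mu>0$. A *cusco* is an upper semicontinuous map with nonempty compact convex values.

The next lemma collects results of [1, Sections 3–5].

**Lemma 2.1.** *A convex function $f:U\to R^m$ is locally Lipschitz, and $\partial f$ is a monotone cusco containing $Jf$. The set $\partial f(x)$ depends only on the values of $f$ near $x$. It equals $\{Df(x)\}$ when $f$ is differentiable at $x$.*

Call $x$ a *vertex* of $G$ if there is no $v\ne0$ for which $G(x)v$ is a singleton. The following lemma is the vector form of familiar scalar facts; compare [3, Theorem 24.6].

**Lemma 2.2.** *Let $G$ be a monotone cusco on $U$ and let $x\in U$.*

i) *The element $p_x(v)=\max G(x)v$ exists for every $v$, and $p_x$ is sublinear. If $t_i\downarrow0$, $v_i\to v$, $A_i\in G(x+t_iv_i)$ and $A_i\to A$, then $A\in G(x)$ and $Av=p_x(v)$.*

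ii) *If $G\subseteq\partial f$ for a convex $f$, then $p_x$ is the directional derivative $f'(x;\cdot)$, and $\partial f(x)=\partial p_x(0)$.*

iii) *The vertices of $G$ form an at most countable set.*

*Proof.* i) Upper semicontinuity gives $A\in G(x)$. For $B\in G(x)$ we have $(A_i-B)v_i\succeq0$, so $Av\succeq Bv$. Such sequences exist for every $v$ by local boundedness. Each $\xi p_x$ is a support function, so $p_x$ is sublinear.

ii) For $A_t\in G(x+tv)$ and small $t>0$,
$$p_x(v)\preceq t^{-1}\big(f(x+tv)-f(x)\big)\preceq A_tv .$$
By i), the right side tends to $p_x(v)$. The formula for $\partial f(x)$ follows.

iii) Take a functional $\xi$ that is positive on $C\setminus\{0\}$. At a vertex, $p_x(v)+p_x(-v)\in C\setminus\{0\}$ for all $v\neq0$. Hence the convex set $\xi G(x)\subseteq R^n$ has positive width in every direction, and so has interior points. By monotonicity, these interiors are disjoint for different $x$. $\square$

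## 3. GLUING

We show that a strongly monotone map can be replaced near a point by the subdifferential of a sublinear minorant. Up to a small error, the transition uses only convex combinations of the old and new values.

**Theorem 3.1.** *Let $F:U\to L$ be locally bounded and strongly monotone, let $z\in U$, and let $q$ be a sublinear function such that*
$$q(x-z)\preceq F(x)(x-z)\quad\text{for all } x\in U. \tag{1}$$
*Choose any selection $Q(x)\in\partial q(x-z)$. Let $B\subseteq U$ be an open ball centered at $z$, and let $\varepsilon>0$. Then there is a monotone map $H:U\to L$ with the following properties.*

i) *$H=Q$ near $z$, and $H=F$ outside a compact subset of $B$.*

ii) *For every $x$, the distance from $H(x)$ to the segment $[F(x),Q(x)]$ is at most $\varepsilon$.*

iii) *If $F$ is a selection of $\partial f$ for a convex $f$, then $H$ can be taken to be a selection of $\partial g$ for a convex $g$. Moreover, $g=f(z)+q(\cdot-z)$ near $z$, and $g=f$ outside a compact subset of $B$.*

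Condition (1) holds for the linear function $q=F(z)$. In case iii) it holds for every $q\in\partial f(z)$. The proof needs one lemma.

**Lemma 3.2.** *Let $\rho,\Lambda>0$. For each $\lambda\in(0,1)$ there are smooth functions $\chi:R^n\to[0,1]$ and $\psi:R^n\to R$ such that:*

a) *$\chi=\psi=0$ near $0$, $\chi=1$ for $|x|\ge\rho$, and $\psi=0$ for $|x|\ge2\rho$;*

b) *$\sup|x||\nabla\chi|$, $\sup|\nabla\psi|$ and $\sup_{|x|\ge\rho}\|\nabla^2\psi\|$ tend to zero as $\lambda\to0$;*

c) *if $|x|\le\rho$, $u\in S$, $|\pi|\le\Lambda$, $0\le k\le\langle\pi,x\rangle$ and $j\in\{1,2\}$, then at $x$*
$$j\langle\nabla\chi,u\rangle\langle\pi,u\rangle+k\,\nabla^2\chi(u,u)+\nabla^2\psi(u,u)\ge0. \tag{2}$$

*Proof.* Fix three smooth functions on $R$:

- a nondecreasing $\theta$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$;
- a nondecreasing $\sigma$, equal to $0$ on $(-\infty,-3]$ and to $t+2$ for $t\ge-1$;
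- a function $\beta$, equal to $1$ on $(-\infty,\rho]$ and to $0$ on $[2\rho,\infty)$.

Let $c$ bound $\theta'$ and $|\theta''|$. With $r=|x|$ and $\tau(r)=\lambda\log(r/\rho)$, put
$$\chi(x)=\theta(\tau(r)),\qquad \psi(x)=2c\Lambda\sqrt\lambda\;\beta(r)\int_0^r\sigma(\tau(s))\,ds .$$
Property a) is clear. The quantity $r|\nabla\chi|$ is $O(\lambda)$, and the other two quantities in b) are $O(\sqrt\lambda)$.

For c), we may assume $x\ne0$. Write $u=ax/r+w$ with $w\perp x$, and put $b=|w|$. Then
$$\langle\nabla\chi,u\rangle=\frac{\lambda\theta'a}{r},\qquad
\nabla^2\chi(u,u)=\frac{(\lambda^2\theta''-\lambda\theta')a^2+\lambda\theta'b^2}{r^2},$$
$$\nabla^2\psi(u,u)=\frac{2c\Lambda\sqrt\lambda}{r}\,(\lambda\sigma'a^2+\sigma b^2)\ge0 .$$
This proves (2) when $\tau<-1$.

Let $-1\le\tau\le0$. The hypotheses give
$$a\langle\pi,u\rangle\ge a^2k/r-\Lambda|a|b,\qquad 0\le k\le\Lambda r.$$
The resulting term $j\lambda\theta'a^2k/r^2$ compensates the term $-\lambda\theta'a^2k/r^2$ in $k\nabla^2\chi(u,u)$. Hence the first two terms of (2) sum to at least
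$$-\frac{c\Lambda}{r}\,(2\lambda|a|b+\lambda^2a^2)\ \ge\ -\frac{2c\Lambda\sqrt\lambda}{r}\,(\lambda a^2+b^2).$$
Here we used $2\lambda|a|b\le\lambda^{3/2}a^2+\lambda^{1/2}b^2$. Since $\sigma'=1$ and $\sigma\ge1$ in this range, (2) follows. $\square$

*Proof of Theorem 3.1.* Assume $z=0$. In case iii), assume also $f(0)=0$ and put $h=f-q$. Otherwise put $h=0$. In both cases
$$0\preceq h(x)\preceq\big(F(x)-Q(x)\big)x. \tag{3}$$
For $h=0$ this is (1), because $Q(x)x=q(x)$. In case iii), the left inequality follows by integrating (1) along the segment $[0,x]$. The right one follows from $F(x)x\succeq f(x)$.

Choose $\rho$ so that the closed ball of radius $2\rho$ lies in $B$. Let $\Lambda$ bound $|\xi(F-Q)|$ on this ball for all $\xi\in\Xi$. With $\chi,\psi$ from Lemma 3.2, define
$$H=\chi F+(1-\chi)Q+h\otimes\nabla\chi+e\otimes\nabla\psi .$$
In case iii), define also
$$g=\chi f+(1-\chi)q+\psi e .$$
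Property i) holds. Since $|h(x)|=O(|x|)$, property ii) holds for small $\lambda$.

To prove monotonicity, fix $\xi\in\Xi$ and restrict all functions to the part in $U$ of a line with unit direction $u$. A dot denotes differentiation along the line. Put
$$\varphi=\xi Fu,\qquad \varphi_0=\xi Qu,\qquad k=\xi h,$$
$$\eta=\xi Hu=\chi\varphi+(1-\chi)\varphi_0+\dot\chi k+\dot\psi .$$
The functions $\varphi$ and $\varphi_0$ are nondecreasing, and $\dot\varphi\ge\mu$ as a distribution, where $\mu$ is the constant of strong monotonicity. Therefore, as distributions,
$$\dot\eta\ \ge\ \mu\chi+\dot\chi\,(\varphi-\varphi_0+\dot k)+\ddot\chi\,k+\ddot\psi. \tag{4}$$

In case iii), $\dot k=\varphi-\varphi_0$ almost everywhere on the line. Otherwise $\dot k=0$. By (3), inequality (2) applies with $\pi=\xi(F-Q)(x)$, and with $j=2$ or $j=1$ respectively. So the right side of (4) is nonnegative where $|x|\le\rho$. Where $|x|\ge\rho$ it equals $\mu+\ddot\psi$. This is positive for small $\lambda$, independently of $\xi$ and of the line.

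At every point, $\eta$ lies between its left and right limits, because $\varphi$ and $\varphi_0$ do. Thus $\eta$ is nondecreasing, and $H$ is monotone.

In case iii), $\xi g$ is a primitive of $\eta$ along the line. Hence it is convex there, and the value of $\eta$ is a subgradient at each point. It follows that $g$ is convex and $H(x)\in\partial g(x)$ for all $x$. $\square$

## 4. GENERALIZED JACOBIAN

Let $f$ be convex near $0$ and let $v\in S$. Denote by $Bf(0;v)$ the set of limits of $Df(x_i)$ as $x_i\to0$, $x_i\neq 0$ and $x_i/|x_i|\to v$. Denote its convex hull by $Jf(0;v)$. Then
$$Jf(0)=\operatorname{co}\bigcup_{v\in S}Jf(0;v).$$
Indeed, omitting the points $x_i=0$ matters only if $f$ is differentiable at $0$, and then both sides are $\{Df(0)\}$.

**Theorem 4.1.** *Let $G$ be a set-valued map from $S$ to $L$. There is a convex function $g$ near $0$ with $Jg(0;v)=G(v)$ for all $v\in S$ if and only if $G$ is a cusco and*
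$$Av\succeq Bv\quad\text{whenever } v,w\in S,\ A\in G(v),\ B\in G(w). \tag{5}$$
*In this case $g$ can be chosen convex on all of $R^n$, with $Bg(0;v)=G(v)$ for all $v$.*

*Proof.* For the "only if" part, $Bg(0;\cdot)$ has nonempty values by Rademacher's theorem, and it has a compact graph. Hence its convex hull is a cusco. Condition (5) follows from Lemma 2.2 i), applied to $\partial g$.

For the "if" part, put $p(x)=\max\{Bx:B\in G(S)\}$. This element exists by (5). The function $p$ is sublinear, and $G(v)\subseteq\partial p(tv)$ for all $t\ge0$.

Choose a sequence $(v_k,A_k)$ in the graph of $G$ that has every point of this graph as a cluster point. Put $x_k=2^{-k}v_k$, and let $B_k$ be the open ball with center $x_k$ and radius $2^{-k}/(4k)$. These balls have disjoint closures.

Let $f(x)=p(x)+\frac12|x|^2e$. Choose a selection $F$ of $\partial f$ such that
$$F(x)\in G(x/|x|)+e\otimes x\quad(x\ne0),\qquad F(x_k)=A_k+e\otimes x_k .$$
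This selection is strongly monotone. Apply Theorem 3.1 in $B_k$, with $q=F(x_k)$ and $\varepsilon=1/k$, to obtain a convex function $g_k$.

Define $g=g_k$ on $B_k$ and $g=f$ elsewhere. Making only finitely many of these replacements gives a locally convex, hence convex, function. So $g$ is convex, being a pointwise limit of such functions.

Since $Dg(x_k)=A_k+e\otimes x_k$, we have $G(v)\subseteq Bg(0;v)$. Conversely, let $g$ be differentiable at $x\ne0$. If $x$ lies in no $B_k$, then $Dg(x)=F(x)$. If $x\in B_k$, then $Dg(x)$ is within $1/k$ of $[F(x),F(x_k)]$.

Now let $x\to0$ with $x/|x|\to v$. Along the points that lie in balls $B_k$, we have $k\to\infty$ and $v_k\to v$. As $G$ is a cusco, every limit of $Dg(x)$ belongs to $G(v)$. $\square$

**Theorem 4.2.** *A nonempty compact convex set $\mathcal A\subseteq L$ equals $Jg(0)$ for some function $g$ that is convex near $0$ if and only if the following two conditions hold.*

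i) *For every $v\in R^n$, the set $\mathcal Av$ has a greatest element $p(v)$.*

ii) *Every extreme point $A$ of $\mathcal A$ satisfies $Av=p(v)$ for some $v\ne0$.*

*For every such $g$, one has $g'(0;\cdot)=p$ and $\partial g(0)=\partial p(0)$.*

*Proof.* Let $\mathcal A=Jg(0)$. Lemma 2.2, applied to the monotone cusco $Jg$, gives i) and the last assertion. Every extreme point of $\mathcal A$ belongs to some $Bg(0;v)$, which gives ii).

Conversely, i) implies that $p$ is sublinear, hence continuous. The map
$$G(v)=\{A\in\mathcal A:\ Av=p(v)\}$$
is therefore a cusco satisfying (5). By ii), the convex hull of $G(S)$ is $\mathcal A$. Theorem 4.1 now gives $g$. $\square$

This also describes exactly how far $Jg(0)$ can be from $\partial g(0)$.

**Corollary 4.3.** *Let $p$ be sublinear. Among the sets $Jg(0)$, where $g$ is convex and $g'(0;\cdot)=p$, the smallest is $Jp(0)$ and the largest is*
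$$\operatorname{co}\bigcup_{v\in S}\partial p(v).$$
*If $p(v)+p(-v)=0$ for some $v\ne0$, then every compact convex set between $Jp(0)$ and $\partial p(0)$ occurs.*

*Proof.* Let $\mathcal A=Jg(0)$. If $p$ is differentiable at $x$, an element of $\mathcal A$ attaining $\max\mathcal Ax$ must equal $Dp(x)$. Hence $Jp(0)\subseteq\mathcal A$, with equality for $g=p$.

The upper bound follows from Theorem 4.2 ii). It is attained by taking $G(v)=\partial p(v)$ in Theorem 4.1.

Finally, every compact convex set between $Jp(0)$ and $\partial p(0)$ satisfies condition i) of Theorem 4.2, with the given $p$. If $p(v)+p(-v)=0$, then every element $A$ of such a set satisfies $Av=p(v)$. $\square$

Consider the example $p(x)=(|x_1|,|x_1|)$, $C=R^2_+$, from [1]. Here $\partial p(0)$ is a square and $Jp(0)$ is its diagonal. For $n=1$, only the diagonal occurs. For $n\ge2$, every compact convex subset of the square containing this diagonal occurs, the square included.

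In contrast with the Lipschitz case [6], the limits of Jacobians always form a thin set.

**Corollary 4.4.** *If $g$ is convex near $0$, then $\bigcup_{v\in S}Bg(0;v)$ has finite Hausdorff measure in dimension $m(n-1)$. For $n\ge2$, this measure can be positive.*

*Proof.* Put $p=g'(0;\cdot)$. The set in question is covered by the sets $\partial p(v)$, with $v$ on the boundary of the cube $[-1,1]^n$. Consider one face, say $v=(u,1)$. Let $A'$ be the restriction of $A\in\partial p(v)$ to $R^{n-1}$, and put $T=A'+e\otimes u$.

For two such pairs and $\xi\in\Xi$, monotonicity gives, as in Minty's parametrization [11],
$$\xi(T_1-T_2)(u_1-u_2)\ge|u_1-u_2|^2 .$$
Hence $u$ and $A'$ are Lipschitz functions of $T$. So is $A$, because $Av=p(v)$. Since $T$ ranges over a bounded subset of $R^{m(n-1)}$, the measure is finite.

For the second assertion, apply Theorem 4.1 to $G(v)=\partial p(v)$, where $p(x)=|(x_1,\dots,x_{n-1})|\,e$. Let $e_n$ be the last coordinate vector. Then $G(e_n)$ contains all sufficiently small $A$ with $Ae_n=0$. $\square$

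In two variables, convex hulls can be avoided altogether.

**Theorem 4.5.** *Let $n=2$. A set-valued map $G$ from $S$ to $L$ equals $Bg(0;\cdot)$ for some convex $g$ if and only if it has nonempty values, has a compact graph, and satisfies (5).*

*Proof.* Necessity was shown in the proof of Theorem 4.1. For sufficiency, we repeat the construction in that proof with a different modification near $x_k$. Write $v=v_k$ and $A=A_k$, and choose a unit vector $w\perp v$.

Take limits of elements of $G$ at directions tending to $v$ from either side. This gives $A^\pm\in G(v)$. By Lemma 2.2,
$$A^\pm v=Av,\qquad A^\pm(\pm w)=p'(v;\pm w).$$
Thus $A^\pm=A\pm c_\pm\otimes w$ with $c_\pm\in C$. Put
$$p_0(x)=p(x)-c_+\langle w,x\rangle_+-c_-\langle -w,x\rangle_+ ,$$
where $t_+=\max(t,0)$.

On the line $v+Rw$, this subtraction removes exactly the jump of the derivative at $v$. By homogeneity, $p_0$ is convex on the half-plane $\langle v,x\rangle>0$, and $\partial p_0(x_k)=\{A\}$.

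Take a smooth function $\beta\ge0$ with $\beta(x_k)>0$. Choose its support in $B_k$, so small that all elements of $\partial p_0$ there are within $1/k$ of $A$. In $B_k$, replace $f$ by
$$p_0(x)+c_+\big(\langle w,x\rangle-\delta\beta(x)\big)_++c_-\big(\langle-w,x\rangle-\delta\beta(x)\big)_++\tfrac12|x|^2e .$$
For small $\delta>0$, the quadratic term keeps this function convex.

Its derivative at $x_k$ is $A+e\otimes x_k$. On the support of $\beta$, each of its derivatives is within $2/k+|x|$ of one of $A,A^+,A^-$, provided $\delta$ is small enough. All three matrices belong to $G(v_k)$. The proof now ends as before, using only the compactness of the graph. $\square$

Theorem 4.5 does not extend to three variables. Let $C=R^3_+$ and $p(x)=|(x_1,x_2)|(1,1,1)$. Put
$$\Gamma=\{(1,1,1)\otimes a:\ a\in S,\ a_3=0\},$$
and let $A$ have rows $0,e_1,e_2$. Define $G(\pm e_3)=\Gamma\cup\{A\}$, and $G(v)=\{Dp(v)\}$ for all other $v\in S$. This map satisfies the three conditions.

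Suppose that $G=Bg(0;\cdot)$. On a small ball, $Dg$ would take its values close to $\Gamma$ or close to $A$, each on a set of positive measure. The map $Dg$ has bounded variation. By the chain rule [12, Theorem 3.96], it must therefore jump between these two groups of values. But jumps of a gradient have rank one, while $A-B$ has rank two for every $B\in\Gamma$. We do not have a description of the maps $Bg(0;\cdot)$ with nonconvex values when $n\ge3$.

## 5. LIMITS OF SMOOTH MONOTONE MAPS

In the scalar case, $\partial f$ contains no smaller cusco. In the vector case there may be many cuscos between $Jf$ and $\partial f$. The next theorem shows that, away from vertices, each of them is produced by some smoothing of $f$.

**Theorem 5.1.** *Let $G$ be a monotone cusco on $U$. Let $Z\subseteq U$ be countable, and choose $A_z\in G(z)$ for each $z\in Z$. There are open convex sets $U_k$ increasing to $U$ and smooth monotone maps $F_k:U_k\to L$ with the following properties.*

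i) *If $x_k\to x\in U$, then the distance from $F_k(x_k)$ to $G(x)$ tends to zero.*

ii) *If $x$ is not one of the countably many vertices of $G$, then every $A\in G(x)$ is the limit of $F_k(x_k)$ for some sequence $x_k\to x$.*

iii) *$F_k(z)\to A_z$ for every $z\in Z$.*

*If $G\subseteq\partial f$ for a convex $f$, one can take $F_k=Df_k$, where the $f_k$ are smooth and convex and tend to $f$ locally uniformly.*

*Proof.* We first make a finite construction. Let $V$ be a bounded open convex set with closure in $U$, and let $P\subseteq V$ be finite. For each $z\in P$, take a finite list of elements of $G(z)$ with one distinguished member. If $z$ is a vertex, the list is to have only one member.

Let $\varepsilon>0$ be so small that the closed $8\varepsilon$-neighborhood $K$ of $V$ lies in $U$. Choose $\delta>0$ with $\delta(|x|+|x|^2)\le\varepsilon$ on $K$. Choose disjoint balls $B_z$ centered at the points $z\in P$, of radius less than $\varepsilon$, on which all values of $G$ are within $\varepsilon$ of $G(z)$. Fix a selection $F$ of $G$.

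*Step 1.* For $z\in P$ and each $x$, choose $M_z(x)\in G(z)$ with
$$M_z(x)(x-z)=p_z(x-z).$$
Let $M_z(z)$ be the distinguished member of the list.

If $z$ is not a vertex, take $v\ne0$ such that $G(z)v$ is a singleton. Any element of $G(z)$ is then an allowed value of $M_z$ on the line $z+Rv$. We arrange that $M_z(z+v/j)$, $j=1,2,\dots$, runs through each member of the list infinitely often.

Apply Theorem 3.1 to $F(x)+\delta e\otimes x$ in each $B_z$, with
$$q=p_z+\delta e\otimes z,\qquad Q=M_z+\delta e\otimes z .$$
Condition (1) follows from the monotonicity of $G$. Monotonicity is a local property along segments, so the modifications in the disjoint balls combine into a monotone map $H_1$.

For each listed matrix $A$ at $z$, there is now a point $y\in B_z\cap V$ with $H_1(y)=A+\delta e\otimes z$. For the distinguished matrix we take $y=z$.

*Step 2.* The map $H_2(x)=H_1(x)+\delta e\otimes x$ is strongly monotone. Apply Theorem 3.1 at each of the finitely many points $y$, with $q=H_2(y)$, in disjoint balls of radius less than $\varepsilon$. The resulting monotone map $H_3$ is constant near each $y$, and $H_3(y)$ is within $2\varepsilon$ of the corresponding matrix $A$.

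*Step 3.* Monotone maps are continuous almost everywhere, so $H_3$ is measurable. Convolve it with a smooth probability kernel of radius less than $\varepsilon$. Take the radius small enough to preserve the values at the points $y$.

We obtain a smooth monotone map $H$ on $V$. By Theorem 3.1 ii), for every $x\in V$,
$$\operatorname{dist}\Big(H(x),\ \operatorname{co}\bigcup_{|x'-x|\le6\varepsilon}G(x')\Big)\le6\varepsilon. \tag{6}$$

If $G\subseteq\partial f$, every map in Steps 1–3 is a selection of the subdifferential of a convex function. Each step changes this function by an amount that tends uniformly to zero on $V$ as $\varepsilon\to0$. Indeed, the gluings take place in balls of radius less than $\varepsilon$, and the derivatives remain bounded.

Finally, choose a countable dense subset of
$$\{(x,A):\ x\text{ is not a vertex},\ A\in G(x)\}.$$
At stage $k$, use the first $k$ pairs of this subset and the first $k$ points of $Z$, with $A_z$ distinguished at $z\in Z$. Let $V=U_k$ exhaust $U$, and let $\varepsilon$ tend to zero sufficiently fast. Then i) follows from (6), while ii) and iii) follow from the construction. $\square$

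Vertices cannot be included in ii). For $f(x)=(|x|,|x|)$ on $R$, with $C=R^2_+$, the subgradients $(1,-1)$ and $(-1,1)$ at $0$ are incomparable. The values of a monotone map on $R$ are totally ordered, so no single sequence produces both. Part iii), however, applies at every point.

**Corollary 5.2.** *Let $f:U\to R^m$ be convex and let $x\in U$. Then $A\in\partial f(x)$ if and only if there are smooth convex functions $f_k$, defined on open convex sets increasing to $U$, such that $f_k\to f$ locally uniformly and $Df_k(x)\to A$.*

*Proof.* The "if" part follows by passing to the limit in the subgradient inequality. The converse is Theorem 5.1 iii). $\square$

Thus $Jf$ arises from the classical derivative by moving the point, and $\partial f$ arises by moving the function.

**Corollary 5.3.** *Suppose that a rule assigns a nonempty set $\partial^*f(x)\subseteq\partial f(x)$ to every convex function $f$ on an open convex subset of $R^n$ and every point $x$ of that subset. Suppose that the rule is closed in the following sense: if $f_k\to f$ locally uniformly on domains increasing to that of $f$, and $A_k\in\partial^*f_k(x)$ tends to $A$, then $A\in\partial^*f(x)$. Then $\partial^*=\partial$.*

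*In particular, if $C$ is not generated by linearly independent vectors, no such rule satisfies $\partial^*(f+g)=\partial^*f+\partial^*g$ for all convex $f,g$.*

*Proof.* For smooth $f$, the rule must give $\{Df(x)\}$. Corollary 5.2 then gives $\partial^*=\partial$.

For $c\in C$, the subdifferential of $x\mapsto(x_1)_+c$ at $0$ is
$$\{y\otimes e_1:\ 0\preceq y\preceq c\}.$$
For these functions, the sum rule is the Riesz decomposition property of $C$. By the theorems of Riesz and Yudin, a finite-dimensional closed pointed cone with this property is generated by linearly independent vectors [13, Chapters 2 and 3]. $\square$

The subdifferential also decides whether invertibility survives convex perturbations.

**Corollary 5.4.** *Let $f:U\to R^m$ be convex, and let $B\subseteq U$ be a closed ball centered at $z$. The following are equivalent.*

i) *Every $A\in\partial f(z)$ is injective.*

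ii) *There is $\varepsilon>0$ such that every convex $g:B\to R^m$ with $\sup_B|g-f|\le\varepsilon$ is injective on $\{x\in B:|x-z|<\varepsilon\}$.*

*Proof.* Assume i), and take a compact convex neighborhood $\mathcal N$ of $\partial f(z)$ consisting of injective maps. For small $\varepsilon$, all subgradients of such functions $g$ at points with $|x-z|<\varepsilon$ lie in $\mathcal N$. Indeed, these subgradients are uniformly bounded, and their limits as $\varepsilon\to0$ are subgradients of $f$ at $z$. Integration along segments gives $g(y)-g(x)\in\mathcal N(y-x)$, which proves ii).

Conversely, suppose that $A\in\partial f(z)$ is not injective. Apply Theorem 3.1 to $f(x)+\delta|x-z|^2e$ with $q=A$, in a small ball and with $\delta$ small. This gives convex functions arbitrarily close to $f$ on $B$ that equal $f(z)+A(x-z)$ near $z$. So ii) fails. $\square$

The set $Jf(z)$ cannot replace $\partial f(z)$ here. Take $C=R^2_+$ and
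$$f(x)=(x_2+|x_1|,\ x_1+x_2+|x_1|).$$
Every matrix in $Jf(0)$ has determinant $-1$, so Clarke's inverse function theorem applies. Yet $\partial f(0)$ contains the singular matrix with both rows equal to $(1,1)$.

We close by showing that the local nature of Corollary 5.2 is essential. For $C=R^m_+$, the coordinatewise maximum of $f$ and $f(z)+A(\cdot-z)+\varepsilon e$ is uniformly within $\varepsilon$ of $f$ and has derivative $A$ at $z$. No such construction exists for the cone over a square, which was used in [1] to disprove the sum rule.

**Example 5.5.** Represent this cone as $\{y\in R^4_+:\ y_1+y_2=y_3+y_4\}$, within its linear span. Put $t_-=(-t)_+$ and
$$q(s,t)=\big(\max(0,s,t),\ \max(0,-s,-t),\ s_++t_-,\ (t-s)_+\big).$$
Then $q$ is sublinear and $0\in\partial q(0)$. We claim that no convex $g$ on $R^2$ with $g-q$ bounded has derivative $0$ at any point.

Suppose that it does. After translating and subtracting a constant, we may assume $g(0)=0$ and $Dg(0)=0$. Then
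$$0\preceq g\preceq q,\qquad g(x+v)-g(x)\preceq q(v)\quad\text{for all } x,v.$$
For $r>|t|$ we have $q(-r,t)=(t_+,\,r,\,t_-,\,r+t)$. As $r\to\infty$, the functions
$$g_1(-r,t),\qquad g_2(-r,t)-r,\qquad g_3(-r,t),\qquad g_4(-r,t)-r-t$$
decrease to convex functions $a_1,a_2,a_3,a_4$ of $t$.

The functions $a_2$ and $a_4$ are bounded, hence constant. So $a_1-a_3-t$ is constant. Since $0\le a_1\le t_+$ and $0\le a_3\le t_-$, we obtain $a_1=t_+$ and $a_3=t_-$. Therefore $g_1\ge t_+$ and $g_3\ge t_-$ everywhere.

The symmetry $(s,t)\mapsto(-t,-s)$ exchanges $q_1$ and $q_2$ and fixes $q_3$ and $q_4$. It gives $g_3\ge s_+$. On the first quadrant $g_2=0$, so $g_1\ge g_3\ge s$ there. Thus $g_1=q_1$ on this quadrant. By convexity, $g_1\ge s$ everywhere, and so $g_1=q_1$ everywhere.

By symmetry $g_2=q_2$. Then $g_3+g_4=q_3+q_4$, which forces $g=q$. This contradicts the differentiability of $g$ at $0$.
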